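# I/O Efficient Hessenberg Reduction: A Short Proof by Additive Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohanty showed that an $N\times N$ matrix can be reduced to Hessenberg form by an orthogonal similarity in $O(N^3/(B\sqrt M))$ I/Os, provided $M\ge B^2$ and $N\ge M^{3/2}$. Here $M$ is the size of the main memory and $B$ that of a disk block. We give a short, self-contained proof.

Earlier algorithms divide the entries into those updated at once and those updated later, and must track the moving boundary between them. We write the matrix as a sum of two matrices instead. One summand determines the rotations, and the other follows by linearity. Applied recursively, this splitting relaxes the condition $N\ge M^{3/2}$ to $N\ge M\log M$. We also recover Mohanty's bounds for smaller matrices that do not fit in the main memory, and for the Hessenberg-triangular, tridiagonal and bidiagonal reductions. Arithmetic is exact throughout.

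## 1 Introduction

Dense eigenvalue solvers usually begin by making the matrix Hessenberg, that is, zero below its first subdiagonal. The classical algorithm scans the matrix once for each column, which is expensive when the matrix lies on a disk. The usual remedy is to work in two steps, through a banded or block Hessenberg form. The first step is easy to organise in tiles. The difficulty lies in the second, where the whole upper triangle eventually influences the choice of transformations.

### 1.1 The External Memory Model

We use the model of Aggarwal and Vitter [1]. The main memory holds $M$ words, and an I/O moves $B$ contiguous words to or from the disk. As in [11], a word holds a real number, arithmetic is exact, and $M\ge B^2$. We take $M$ to exceed a suitable absolute constant. The input is in row or column major order. Logarithms are to base 2.

### 1.2 Earlier Work

The principal result of Mohanty's thesis [11, §4.3.2.4] (see also [12]) is the bound $O(N^3/(B\sqrt M))$ for Hessenberg reduction when $N\ge M^{3/2}$. The thesis calls it optimal because it matches the lower bound of [3] for a class of algorithms based on orthogonal transformations. We are concerned only with upper bounds.

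The second step in [11] packs bulges tightly into a small box and moves them through a chain of large boxes. Entries outside a box are updated later, by aggregated Householder transformations. Each kind of box has its own aggregation scheme and index calculations.

The closest work to ours is that of Karlsson and Kågström [9], which Steel and Vandebril [15] describe and extend to matrix pairs. These algorithms generate the transformations of several sweeps while updating only entries near the diagonal. For each transformation they derive the rows and columns that must be updated at once. The remaining updates are supplied partly during later sweeps and partly in a separate phase [15, §3.2].

All these algorithms partition the *entries* into current and delayed ones. They must therefore make sure that no transformation combines a current entry with a stale one.

### 1.3 Contributions of this Paper

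**Theorem 1.** *Let $M\ge B^2$ and $N>\sqrt M$, and put $\lambda=\log(2N^2/M)$. The following reductions can be performed deterministically, on every real input, using plane rotations.*

*(a) An $N\times N$ matrix can be reduced to Hessenberg form by an orthogonal similarity, and a pair of $N\times N$ matrices to Hessenberg-triangular form by an orthogonal equivalence, in $O(N^3)$ flops and*
$$O\!\left(\frac{N^3}{B\sqrt{\min\{M,\;N/\lambda\}}}\right)\ \text{I/Os}.$$

*(b) A symmetric $N\times N$ matrix can be reduced to tridiagonal form by an orthogonal similarity in $O(N^3)$ flops and $O\big(N^3/(B\sqrt{\min\{M,N\}})\big)$ I/Os.*

*(c) If $N\ge P>\sqrt M$, an $N\times P$ matrix can be reduced to upper bidiagonal form by an orthogonal equivalence in $O(NP^2)$ flops and $O\big(NP^2/(B\sqrt{\min\{M,N\}})\big)$ I/Os.*

Table 1 compares part (a) with [11]. Since $\lambda=O(N^{1/3})$ and $1\le\lambda\le 2N/\sqrt M$, the last column is asymptotically no larger than the middle one in every row.

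*Table 1: I/O bounds for Hessenberg and Hessenberg-triangular reduction, without the order notation.*

| Range of $N$ | [11] | Theorem 1(a) |
|---|---|---|
| $N\ge M^{3/2}$ | $N^3/(B\sqrt M)$ | $N^3/(B\sqrt M)$ |
| $M\log M\le N<M^{3/2}$ | $N^{8/3}/B$ | $N^3/(B\sqrt M)$ |
| $M^{3/4}\le N<M\log M$ | $N^{8/3}/B$ | $N^{5/2}\sqrt\lambda/B$ |
| $\sqrt M<N<M^{3/4}$ | $N^3/\sqrt M$, assuming $B>M^{1/4}$ | $N^{5/2}\sqrt\lambda/B$ |

Parts (b) and (c) give the bounds of [11, §§4.4.1, 4.5.1]. They are not new, and [2, 4] treat band reduction for the symmetric problem in more depth. We include them because they follow in a few lines.

The simplification is Lemma 4. We split the matrix as a *sum* $Y+Z$ of a band and a remainder, and apply every rotation to each summand in full. The supports of the summands may overlap as they spread, so there is no boundary to maintain. Boxes, bulge packing, partial updates and Householder aggregation all become unnecessary. We have not seen this splitting used for the problem, nor the threshold $M\log M$.

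The other ingredients are known, and we prove what we need of them.

- The first step is Givens' reduction [8] on tiles; compare [5].
- The sweeps are those of [14, 10] and [11, Algorithm 4.5].
- The reordering in Lemma 5 is due to Bischof, Sun and Lang [6].
- That a band suffices to generate several sweeps underlies [9, 15].
- Keeping a margin around the data of interest, and halving the number of time steps, are familiar from stencil computations; see, for example, [7].

### 1.4 Organisation of this Paper

Section 2 describes the one operation that our algorithms use. Sections 3 and 4 treat the two steps and complete the Hessenberg reduction. Section 5 derives the other three reductions.

## 2 Preliminaries

### 2.1 Tiles

Let $\gamma>0$ be a sufficiently small absolute constant. The tile size $t$, chosen later, is a power of two with $t^2\le\gamma M$ and $t^2=\Omega(B)$. Put $n=\lceil N/t\rceil$. Matrices are stored as $t\times t$ tiles, each contiguous on the disk. A *transfer* reads or writes $O(t^2)$ contiguous words, and so takes one seek and $O(t^2/B)$ I/Os. We count transfers.

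To convert an $N\times P$ matrix with $N,P>\sqrt M$ to or from this layout, process it in squares whose side is $\Theta(\sqrt M)$ and a multiple of $t$. A square takes $O(\sqrt M+M/B)=O(M/B)$ I/Os. The total of $O(NP/B)$ is within all our bounds.

The entry $A[r,c]$ lies on *diagonal* $c-r$. A matrix has *width* $w$ if it is zero outside diagonals $-w,\dots,w$. When the width of a matrix is known to stay $O(w)$, with $w\ge t$, we store and visit only the $O(nw/t)$ tiles of that band.

### 2.2 Eliminations

Let $c<i$. To *eliminate* $A[i+1,c]$, rotate rows $i,i+1$ so that this entry becomes zero, and then rotate columns $i,i+1$. The column rotation depends on the problem.

- **Rule S (similarity).** It is the transpose of the row rotation.
- **Rule T (pairs, as in [13]).** An upper triangular matrix $T$ accompanies $A$ and undergoes every operation that $A$ does. The column rotation cancels the entry $T[i+1,i]$ created by the row rotation, so $T$ stays upper triangular.
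- **Rule L (lower triangular $A$).** The column rotation cancels the entry $A[i,i+1]$ created by the row rotation, so $A$ stays lower triangular.

Signs and degenerate cases are settled by any fixed convention. Sections 3 and 4 hold under all three rules, although Hessenberg reduction needs only Rule S. In each case,

$$\text{the two rotations are determined by entries on diagonals}\le 1. \tag{1}$$

Let $I$ and $C$ be intervals of indices with $\max C<\min I$, $|I|\le 2t$ and $|C|\le t$. The operation $\mathrm{Clear}(I,C)$ makes $A[I,C]$ upper triangular in the usual way, eliminating column by column and from the bottom up. It makes at most $|I||C|$ eliminations, all with rotations inside $I$. The column rotations do not touch $A[I,C]$.

**Lemma 1.** *Let $I$ be an interval of at most $2t$ indices. A list of $O(t^2)$ row and column rotations inside $I$ can be applied to a matrix of width $w\ge t$ in $O(w/t)$ transfers. The same bound holds for $\mathrm{Clear}(I,C)$, including writing its rotations to the disk.*

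*Proof.* Hold the list in the main memory. Row operations commute with column operations, so apply the row rotations first. They act on each column separately, and the rows in $I$ are nonzero only in $O(w)$ consecutive columns. One pass along these rows, three tiles at a time, is therefore enough. Treat the column rotations likewise.

For Clear, first find the list from in-core copies of $A[I,C]$ and $A[I,I]$, together with $T[I,I]$ under Rule T. These occupy $O(1)$ tiles. ∎

## 3 Reduction to Block Hessenberg Form using Tiles

For $j\ge1$ define
$$I_{j,0}=\{j\},\qquad I_{j,k}=\{j+(k-1)t+1,\dots,j+kt\}\quad(k\ge1),$$
discarding indices beyond $N$. Call $A$ *$j$-Hessenberg* if

1. each column $c<j$ is zero below row $c+1$, and
2. for every $k\ge0$, the columns in $I_{j,k}$ are zero below row $j+(k+1)t$.

This says that $A$ is block upper Hessenberg for the partition $\{1\},\dots,\{j-1\},I_{j,0},I_{j,1},\dots$ of the indices. Such a matrix is zero on all diagonals $\le-2t$. If $j\ge N-1$, it is Hessenberg.

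In this section write $I_k$ for $I_{1,k}$, and let $I_m$ be the last nonempty one.

---

**Algorithm 1.** *Reduction to block Hessenberg form*

**Input:** An $N\times N$ matrix $A$.
**Output:** $A$ is made 1-Hessenberg.

**for** $l=0$ **to** $m-2$ **do**
  **for** $k=m-1$ **down to** $l+1$ **do** $\mathrm{Clear}(I_k\cup I_{k+1},\,I_l)$.

---

**Lemma 2.** *Algorithm 1 is correct and takes $O(n^3)$ transfers.*

*Proof.* Since $|I_l|\le t=|I_k|$, the call for $(l,k)$ makes $A[I_{k+1},I_l]$ zero. It preserves the blocks zeroed earlier. Its column rotations act to the right of them. Its row rotations act on rows that are zero in columns $I_0,\dots,I_{l-1}$, and that lie above the blocks already zeroed in columns $I_l$.

At the end, $A[I_k,I_l]=0$ whenever $k\ge l+2$. There are $O(n^2)$ calls, each taking $O(n)$ transfers by Lemma 1. ∎

## 4 Reduction from Block Hessenberg Form to Hessenberg Form

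### 4.1 Sweeps

---

**Algorithm 2.** *Sweep $j$*

**Input:** A $j$-Hessenberg matrix $A$.
**Output:** $A$ is made $(j+1)$-Hessenberg.

**for** $k=1,2,\dots$ while $I_{j,k}\neq\emptyset$ **do**
  $\mathrm{Clear}(I_{j,k},\{\min I_{j,k-1}\})$, and record its rotations on the disk as the list $R_{j,k}$.

---

**Lemma 3.** *The matrix is $j$-Hessenberg throughout sweep $j$, and $(j+1)$-Hessenberg after it.*

*Proof.* Every rotation acts inside one part of the partition, so the block Hessenberg form persists. The $k$-th call leaves the first column of $I_{j,k-1}$ zero below row $j+(k-1)t+1$. Later calls act on indices beyond $j+kt$ and do not change that column.

The case $k=1$ gives condition 1 for $j+1$. For $k\ge0$, each column in $I_{j+1,k}$ either belongs to $I_{j,k}$ or is the first column of $I_{j,k+1}$. In both cases it is zero below row $j+1+(k+1)t$, which is condition 2. ∎

Thus sweeps $1,\dots,N-2$ finish the reduction. Later sweeps do nothing, and we may append them for convenience. Performed one at a time, the sweeps would take $O(N^3/B)$ I/Os.

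### 4.2 Batches of Sweeps

A *batch* consists of $s\le t$ consecutive sweeps. Apply any subset of its rotations, in their original order, to a matrix $X$. The result has the form $U_s\cdots U_1XV_1\cdots V_s$, where each $U_i$ and $V_i$ is block diagonal with blocks of order at most $t$. One such factor spreads an entry by at most $t-1$ diagonals. Hence

$$\text{the nonzero entries of } X \text{ spread by at most } 2s(t-1) \text{ diagonals in either direction.} \tag{2}$$

**Lemma 4.** *Write $A=Y+Z$, where $Z$ holds the entries on diagonals greater than $2st$ and $Y$ holds the rest. A batch of $s$ sweeps makes the same rotations when run on $Y$ as when run on $A$.*

*Proof.* Suppose that the two runs agree up to some elimination. By linearity, their current matrices differ by the image of $Z$ under the rotations made so far. By (2), this image lies on diagonals greater than $2st-2s(t-1)\ge2$. By (1), the next elimination is also the same in both runs. ∎

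**Lemma 5.** *The recorded rotations of a batch of $s\le t$ sweeps can be applied to any matrix of width $w$ in $O(n(s+w/t))$ transfers.*

*Proof.* Apply the lists $R_{j,k}$ in decreasing order of $k$, and for each $k$ in increasing order of $j$. This reverses the original order of $R_{j,k}$ and $R_{j',k'}$ only if $j\le j'$ and $k<k'$. In that case
$$\max I_{j,k}\le j+kt\le j'+(k'-1)t<\min I_{j',k'},$$
so the two lists commute. The result is therefore unchanged. For the same reason (2) applies to each intermediate matrix, whose width is thus at most $w+2st$.

For fixed $k$, the $s$ lists can be read in $s$ transfers. Together they contain $O(t^2)$ rotations, all inside an interval of $t+s-1<2t$ indices. By Lemma 1 they can be applied in $O(s+w/t)$ transfers. There are at most $n$ values of $k$. ∎

---

**Algorithm 3.** $\mathrm{Batch}(A,j,s)$

**Input:** A $j$-Hessenberg matrix $A$ and a power of two $s\le t$.
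**Output:** $A$ is overwritten by the result of sweeps $j,\dots,j+s-1$, whose rotations are recorded.

1. Split $A=Y+Z$ as in Lemma 4.
2. **If** $s=1$ or $sNt\le\gamma M$, run the $s$ sweeps on $Y$ directly. **Otherwise** call $\mathrm{Batch}(Y,j,s/2)$ and then $\mathrm{Batch}(Y,j+s/2,s/2)$.
3. Apply the recorded rotations to $Z$ as in Lemma 5.
4. Set $A\leftarrow Y+Z$.

---

The matrix $Y$ is $j$-Hessenberg because it agrees with $A$ below the diagonal. By Lemma 3 and induction on $s$, line 2 performs the required sweeps on $Y$. Lemma 4 and linearity then show that line 4 yields the result of these sweeps on $A$.

### 4.3 I/O Complexity

The second step consists of the $n$ calls $\mathrm{Batch}(A,j,t)$ for $j=1,\,1+t,\,\dots,\,1+(n-1)t$.

If the input of a call has width $w$, then lines 1, 3 and 4 take $O(n(s+w/t))$ transfers. Let $F(s)$ be the worst-case number of transfers in line 2. The second step thus takes
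$$O\big(n^3+tn^2+nF(t)\big) \tag{3}$$
transfers. The matrix $Y$ starts with width $2st$, and by (2) its width never exceeds $4st$.

**Without the recursion.** Suppose that line 2 always runs the sweeps directly. It then makes at most $sn$ calls to Clear, each costing $O(s)$ transfers, so $F(t)=O(t^2n)$. By (3), the second step takes
$$O\!\left(\frac{N^3}{tB}+\frac{t^2N^2}{B}\right)\ \text{I/Os}.$$
This is the bound of [11, §4.3.2.3]. With Lemma 2 and $t=\Theta(\sqrt M)$, it already proves the principal result of [11], the bound $O(N^3/(B\sqrt M))$ for $N\ge M^{3/2}$.

**With the recursion.** The inputs of the two recursive calls have width at most $4st$. Hence
$$F(s)\le 2F(s/2)+O(sn).$$

Both base cases cost $O(sn)$. If $s=1$, there are at most $n$ calls to Clear, each costing $O(1)$. If $sNt\le\gamma M$, then $Y$ fits in the main memory, so we only read and write its $O(sn)$ tiles and write at most $sn$ lists.

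Each level of the recursion therefore contributes $O(tn)$ to $F(t)$. At depth $d$ we have $s=t/2^d$, so the recursion has stopped once $2^d\ge Nt^2/(\gamma M)$. If $t^2\le N$, there are $O(\lambda)$ levels, and
$$F(t)=O(\lambda tn). \tag{4}$$

### 4.4 The Two Step Hessenberg Reduction

Use Rule S, and let $t$ be the largest power of two with
$$t^2\le\gamma\min\{M,\,N/\lambda\}.$$
Since $N/\lambda\ge\sqrt M/2\ge B/2$, we have $t^2=\Omega(B)$, as required. Also $t^2\le N$ and $\lambda t\le n$.

By Lemma 2, (3) and (4), the two steps together take $O(n^3)$ transfers. This is $O(N^3/(tB))$ I/Os, the bound in Theorem 1(a).

For the flop count, the two steps make $O(N^2)$ rotations. Each is applied to one full matrix. In the second step it is also applied to bands whose widths sum, over the levels, to $O(t^2)=O(N)$. The additions in line 4 cost $O(t^2)$ per transfer. The total is $O(N^3)$ flops. This proves Theorem 1(a) for a single matrix.

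Apart from the conversion of layout, there are $O(N^3/t^3)$ seeks. If the orthogonal factor is wanted explicitly, Lemmas 1 and 5 apply the recorded column rotations to the identity in $O(n^3)$ further transfers.

## 5 Related Problems

We need a QR decomposition of an $N\times P$ matrix with $N\ge P$. Put $n'=\lceil P/t\rceil$. For each tile column $l=1,\dots,n'$ and each $k=n,n-1,\dots,l$, triangularise the part of tile column $l$ that lies in tile rows $k$ and $k+1$. Use row rotations only, and take tile row $n+1$ to be empty.

As in Lemma 2, earlier zeros are preserved. As in Lemma 1, each of the $O(nn')$ operations takes $O(n')$ transfers. The total is $O(nn'^2)$ transfers and $O(NP^2)$ flops.

### 5.1 Hessenberg-Triangular Reduction

Make the second matrix of the pair upper triangular by a QR decomposition, applying the same row rotations to the first. Then proceed as in Section 4.4, under Rule T. The first matrix becomes Hessenberg and the second stays triangular. Carrying and splitting two matrices changes the costs by a constant factor. This completes the proof of Theorem 1(a).

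### 5.2 Tridiagonal Reduction

Let $t$ be the largest power of two with $t^2\le\gamma\min\{M,N\}$. Then $t^2=\Omega(B)$ and $t\le n$. Run Algorithm 1 under Rule S.

A symmetric $j$-Hessenberg matrix has width $2t$. By Lemmas 1 and 3, each sweep can thus be run directly in $O(n)$ transfers. The result is symmetric and Hessenberg, hence tridiagonal. The cost is $O(n^3+Nn)=O(n^3)$ transfers, and the $O(N^2)$ rotations take $O(N^3)$ flops. This proves Theorem 1(b).

### 5.3 Bidiagonal Reduction

Choose $t$ as in Section 5.2. Compute a QR decomposition, and let $R$ be its $P\times P$ triangular factor. Run Algorithm 1 and then the sweeps on $R^T$, under Rule L.

A lower triangular $j$-Hessenberg matrix also has width $2t$, so each sweep takes $O(n')$ transfers. The result is lower triangular and upper Hessenberg, so its transpose is upper bidiagonal.

The cost is $O(nn'^2+Pn')$ transfers, which is $O(nn'^2)$ because $P\le tn'\le nn'$. This is $O(NP^2/(tB))$ I/Os. The flop count is $O(NP^2+P^3)=O(NP^2)$. This proves Theorem 1(c). A matrix with more columns than rows is brought to lower bidiagonal form by transposing it first.

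## Conclusions

The I/O bound for Hessenberg reduction rests on two facts about the sweeps. Their rotations are chosen from entries on or below the first superdiagonal, and each sweep spreads an entry by fewer than $2t$ diagonals. Linearity then justifies postponing the work on the distant part of the matrix, and a known interchange of loops makes that work cheap.

For $M\ge B^2$, the resulting bound is $O(N^3/(B\sqrt M))$ whenever $N\ge M\log M$. We do not settle whether rotations can attain it for every $N>\sqrt M$, and we have not analysed rounding errors.
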